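# Forward–Backward Algorithms for Variational Inclusions in $L^p$ Spaces without Inverse-Strong Accretivity

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inclusion $0\in Ax+Mx$ is considered in a real space $L^p$, $1<p<\infty$, $p\ne2$. Here $M$ is $m$-accretive, and $A$ is accretive and Lipschitz on a closed convex set that has nonempty interior and contains the domain of $M$. If a solution exists, the unmodified forward–backward algorithm with steps $n^{-1/2}$ converges weakly to one. Convergence is strong if $M$ has compact resolvent. For $p=2$, no choice of steps has this property. For $p\ne2$, square-summable steps and slowly decreasing steps can both fail. Applications are given to systems of inclusions with accretive coupling and to Mann's iteration for Lipschitz pseudocontractions on closed convex sets with nonempty interior.

**Keywords:** system of variational inclusions; accretive mapping; forward–backward algorithm; Lipschitz pseudocontraction

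**MSC:** 47H06; 47H10; 47J25

## 1. Introduction

Let $C$ be a closed convex subset of a smooth Banach space $X$. Given $A_1,A_2:C\to X$, two $m$-accretive operators $M_1,M_2$ and $\varsigma_1,\varsigma_2>0$, Ceng, Postolache and Yao [1] studied the system
$$
\begin{cases}0\in\varsigma_1(A_1v+M_1u)+u-v,\\ 0\in\varsigma_2(A_2u+M_2v)+v-u.\end{cases}\tag{1}
$$
When $A_i=A$, $M_i=M$ and $u=v=x$, it becomes
$$0\in Ax+Mx.\tag{2}$$
Conversely, (1) is an inclusion of the form (2) in $X\times X$. The basic explicit method for (2) is the forward–backward algorithm
$$x_{n+1}=J^M_{\lambda_n}(x_n-\lambda_nAx_n),\qquad J^M_\lambda=(I+\lambda M)^{-1}.\tag{3}$$

In [1], system (1) is solved by an implicit scheme, and a strongly convergent explicit one is requested. The $A_i$ are assumed inverse-strongly accretive. For small $\varsigma_i$, this reduces the problem to a fixed point problem for a nonexpansive mapping, to which the explicit viscosity method of Xu [2] applies. The essential restriction is therefore inverse-strong accretivity, which also underlies the convergence theory of (3) in Banach spaces [3,4].

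In Hilbert space this restriction cannot be dropped, because a plane rotation defeats (3). For Lipschitz operators one changes the algorithm, by a correction step [5,6] or by regularization [7]. Similarly, Chidume and Mutangadura [8] showed that Mann's iteration can fail for a Lipschitz pseudocontraction of the Euclidean disc.

On the other hand, non-Euclidean geometry is known to obstruct rotations. Lyubich [9], Lemmens and van Gaans [10], and Duvall and Sontag [11] studied this for compact or finite-dimensional dynamics. Glück [12] proved that eventually norm continuous linear contraction semigroups on real $L^p$, $1<p<\infty$, $p\ne2$, converge. Davydov et al. [13] analysed splitting methods for weighted $\ell^1$ and $\ell^\infty$ norms on $\mathbb R^n$. These results do not cover (3) in $L^p$, where the flow of an unbounded $M$ can be periodic.

We prove that (3) needs no inverse-strong accretivity in real $L^p$, $1<p<\infty$, $p\neq2$, provided the domain of $A$ has nonempty interior (Theorem 1). Two requirements are in conflict. To damp the rotations of $M$ one needs $\sum\lambda_n^2=\infty$, the condition of Brézis and Lions [14]. But a forward step can expand distances by a factor $1+c\lambda_n^2$, so even boundedness is then in doubt. We show that, along orbits, $A$ acts almost like a multiplication operator. The expansions therefore cancel over long stretches, leaving $O(\lambda_n^{2+\varepsilon})$ per step.

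## 2. Preliminaries

Unless stated otherwise, $X=L^p(\mu)$ is real, $\mu$ is any measure, $1<p<\infty$ and $p\ne2$. Put $r=\max\{p,2\}$ and $\beta=\min\{p-1,1\}$. The positive constants $c,K$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $p$.

Let $\varphi(t)=|t|^{p-1}\operatorname{sgn}t$ and $\psi(t)=|t|^{p/2}\operatorname{sgn}t$. The duality mapping $j(u)=\varphi\circ u$ is $\beta$-Hölder on bounded sets. We also use the metric $\mathsf d(u,v)=\|\psi\circ u-\psi\circ v\|_{L^2}$. Homogeneity and Taylor's formula give
$$|s|^p-|t|^p-p\varphi(t)(s-t)\asymp(\psi(s)-\psi(t))^2\asymp(|t|+|s-t|)^{p-2}(s-t)^2.\tag{4}$$
Integrating, and using Hölder's inequality if $p<2$, we get
$$\|u\|^p-\|v\|^p-p\langle u-v,j(v)\rangle\asymp\mathsf d(u,v)^2,\tag{5}$$
$$\|u-v\|^r\lesssim(\|u\|+\|v\|)^{r-p}\,\mathsf d(u,v)^2.\tag{6}$$

An operator $M$ is *accretive* if $\langle u-v,j(x-y)\rangle\ge0$ for $u\in Mx$, $v\in My$. It is *$m$-accretive* if, in addition, the nonexpansive resolvents $J_\lambda=J^M_\lambda$, $\lambda>0$, are defined on $X$. A mapping $T$ is a *pseudocontraction* if $I-T$ is accretive.

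**Proposition 1** ([15]). *For $f,g\in X$ and $t\in[0,1]$,*
$$\|tf+(1-t)g\|^r\le t\|f\|^r+(1-t)\|g\|^r-c\,t(1-t)\|f-g\|^r.$$

**Proposition 2** ([16]). *Let $G$ be nonexpansive on a closed convex subset of $X$. If $x_n\rightharpoonup x$ and $x_n-Gx_n\to0$, then $Gx=x$.*

**Lemma 1.** *Let $t\in[0,1]$ and $\ell,\Delta\ge0$. If $\|w-u\|\le t\ell+\Delta$, $\|w-v\|\le(1-t)\ell+\Delta$ and $\|u-v\|\ge\ell-\Delta$, then*
$$\|w-(1-t)u-tv\|\lesssim\Delta^{1/r}(\ell+\Delta)^{1-1/r}.$$

**Proof.** Assume $\ell+\Delta=1$. Put $s=t(1-t)$, $f=(1-t)(w-u)$ and $g=t(v-w)$. We must estimate $\|f-g\|$. We have $\|f\|,\|g\|\le s\ell+\Delta$ and $\|tf+(1-t)g\|\ge s\ell-\Delta$. If $s\le\Delta$, then $\|f-g\|\le4\Delta$. Otherwise Proposition 1 gives
$$s\|f-g\|^r\lesssim(s\ell+\Delta)^r-(s\ell-\Delta)_+^r\lesssim\Delta s.\qquad\square$$

In the rest of this section, $C$ is closed and convex with nonempty interior, $A:C\to X$ is accretive and $1$-Lipschitz, and $M$ is $m$-accretive. We assume that $T_\lambda=J_\lambda(I-\lambda A)$ maps $C$ into $C$ for $0<\lambda\le1$, and we write
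$$e(x,y)=\langle Ax-Ay,j(x-y)\rangle\ge0.$$
These hypotheses survive the *scaling* that replaces $A,M,C$ by $R^{-1}A(R\,\cdot)$, $R^{-1}M(R\,\cdot)$, $R^{-1}C$.

In Lemmas 2 and 3 we may assume that $\dim X<\infty$ and that $A$ is $C^1$ near the convex hull of the given points. Indeed, both inequalities pass to limits, so we first move the points slightly toward an interior point of $C$. Let $P$ be the averaging projection onto the span $Y$ of finitely many disjointly supported indicator functions in $X$. Then $\|P\|=1$ and $\langle Pu,j(y)\rangle=\langle u,j(y)\rangle$ for $y\in Y$. Thus $PA$ is accretive and $1$-Lipschitz on $C\cap Y$. Such projections approximate $I$ uniformly on compact sets, and mollification in $Y$ preserves both properties. The derivatives $A'(x)$ are then accretive and have norm at most $1$.

The next lemma is where $p\neq2$ enters. Perturbing a vector on a subset and eliminating the linear term is a device from Martín, Merí and Popov [17].

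**Lemma 2.** *There is $K_0=K_0(p)\ge1$ such that*
$$\big\|(|Ax-Ay|-K_0|x-y|)_+\big\|^p\lesssim e(x,y),\qquad x,y\in C.$$

**Proof.** Put $d=x-y$, $b=Ax-Ay$ and $B=\int_0^1A'(y+td)\,dt$. Then $B$ is accretive, $\|B\|\le1$ and $Bd=b$.

Let the random variable $\xi$ equal $2$ with probability $1/3$ and $-1$ with probability $2/3$. Then $\mathbb E\xi=0$ and $\mathbb E\varphi(\xi)=(2^{p-1}-2)/3\ne0$. After replacing $\xi$ by $-\xi$ if necessary, there are $\kappa,s_0\in(0,1]$ with
$$\mathbb E[\varphi(s+\xi)-\varphi(s)]\le-\kappa\qquad(|s|\le s_0).$$
For $\eta\in(0,1]$, put $E=\{|d|<s_0\eta|b|\}$, $h=\eta b\mathbf 1_E$ and $\zeta=j(d+\xi h)-j(d)$. The function $\zeta$ vanishes off $E$. On $E$ it equals $\varphi(h)[\varphi(d/h+\xi)-\varphi(d/h)]$, so $|\zeta|\lesssim|h|^{p-1}$. Since $\mathbb E\xi=0$,
$$
\begin{aligned}
0&\le\mathbb E\langle B(d+\xi h),j(d+\xi h)\rangle=e(x,y)+\mathbb E\langle b,\zeta\rangle+\mathbb E\,\xi\langle Bh,\zeta\rangle\\
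&\le e(x,y)-(\kappa\eta^{p-1}-K\eta^p)\|b\mathbf 1_E\|^p.
\end{aligned}
$$
Fix $\eta\le\kappa/(2K)$ and take $K_0=1/(s_0\eta)$. $\square$

**Lemma 3.** *There is $\theta_1=\theta_1(p)\in(0,1]$ with the following property. If $u^0,u^1,u^2\in C$ have mutual distances at most $3$, and $e\le\delta$ on all pairs from their convex hull, then*
$$|\langle Au^1-Au^0,j(u^2-u^0)\rangle|\lesssim\delta^{\theta_1}.$$

**Proof.** We may assume $0<\delta\le1$. Put $f=u^1-u^0$ and $g=u^2-u^0$. Let $u(s)=u^0+s_1f+s_2g$ for $s$ in $\Sigma=\{s_1,s_2\ge0,\ s_1+s_2\le1\}$. For a unit vector $\omega\in\mathbb R^2$, put $y_\omega=\omega_1f+\omega_2g$.

The function $\langle A'(u(s))y_\omega,j(y_\omega)\rangle$ is nonnegative. Its integral along a chord of $\Sigma$ with direction $\omega$ and length $\ell$ is at most $\min\{\ell^{1-p}\delta,K\ell\}\lesssim\delta^{1/p}$. Hence its integral over $\Sigma$ is $O(\delta^{1/p})$. Set
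$$\rho=\tfrac12\delta^{1/(2p)},\qquad B=\frac1\rho\int_{[0,1-\rho]\times[0,\rho]}A'(u(s))\,ds.$$
Then $B$ is accretive, $\|B\|\le1$, and
$$Bf=Au^1-Au^0+O(\rho),\qquad\langle By_\omega,j(y_\omega)\rangle\lesssim\rho\quad\text{for all }\omega.$$

Consider the $\mathbb R^2$-valued functions $Y=(f,g)$ and $Z=(Bf,Bg)$. Write pointwise $Z=mY+W$ with $W\perp Y$, taking $m=0$ where $Y=0$. Put $H=|Y|+|Z|$. Where $W\ne0$, every $\omega$ within distance $|W|/(2K_0H)$ of $W/|W|$ satisfies
$$|Z\cdot\omega|-K_0|Y\cdot\omega|\ge|W|/2.$$
Apply Lemma 2 to $B$ and the pair $y_\omega,0$, and integrate over $\omega$. This gives $\int_{H>0}|W|^{p+1}H^{-1}d\mu\lesssim\rho$. Since $\|H\|\lesssim1$, Hölder's inequality yields $\|\,|W|\,\|\lesssim\eta:=\rho^{1/(p+1)}$.

It follows that, for $0\le t\le1$,
$$F(t):=\int m|g+tf|^p\,d\mu=\langle B(g+tf),j(g+tf)\rangle+O(\eta)=O(\eta).$$
As $|mf|\le|Z|$, the derivative $F'(t)=p\langle mf,j(g+tf)\rangle$ is $\beta$-Hölder with constant $O(1)$. Thus $|F'(0)|\lesssim\eta/t+t^\beta$, and $t=\eta^{1/2}$ gives $|F'(0)|\lesssim\eta^{\beta/2}$. Finally,
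$$\langle Au^1-Au^0,j(g)\rangle=F'(0)/p+O(\eta).$$
So $\theta_1=\beta/(4p(p+1))$ works. $\square$

**Lemma 4.** *Let $\lambda>0$ be sufficiently small, depending only on $p$. Let $x,y\in C$, $d=x-y$ and $b=Ax-Ay$. If $\langle d-\lambda b-d',j(d')\rangle\ge0$, then*
$$\|d'\|^p+c\,\mathsf d(d',d)^2+\lambda e(x,y)\le(1+K\lambda^2)\|d\|^p.\tag{7}$$
*This applies to $d'=T_\lambda x-T_\lambda y$. In particular, $T_\lambda$ is $(1+K\lambda^2)$-Lipschitz.*

**Proof.** By (4), $\mathsf d(d-\lambda b,d)^2\asymp\int\lambda^2b^2(|d|+\lambda|b|)^{p-2}d\mu$. Where $|b|\le2K_0|d|$, the integrand is $O(\lambda^2|d|^p)$. Elsewhere it is $O(\lambda^{1+\beta}|b|^p)$, and $|b|\le2(|b|-K_0|d|)$. Lemma 2 gives
$$\mathsf d(d-\lambda b,d)^2\lesssim\lambda^2\|d\|^p+\lambda^{1+\beta}e(x,y).$$
Since $p>1$, it follows from (5) that, for small $\lambda$,
$$\|d-\lambda b\|^p+\mathsf d(d-\lambda b,d)^2+\lambda e(x,y)\le(1+K\lambda^2)\|d\|^p.$$
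The hypothesis on $d'$ and (5) give $\|d'\|^p+c\,\mathsf d(d',d-\lambda b)^2\le\|d-\lambda b\|^p$. The triangle inequality for $\mathsf d$ now proves (7). The last assertions follow from the accretivity of $M$. $\square$

The following proof uses Bruck's idea [18] that almost isometric mappings are almost affine.

**Lemma 5.** *There is $\theta=\theta(p)\in(0,\beta]$ with the following property. Let $\lambda$ be sufficiently small, depending only on $p$, and let $\lambda^{-1}\le N\le\lambda^{-3/2}$. If $u^0,u^1,u^2\in C$ have mutual distances at most $2$ and $u_i^s=T_\lambda^iu^s$, then*
$$\frac1N\sum_{i=0}^{N-1}|\langle Au^1_i-Au^0_i,j(u^2_i-u^0_i)\rangle|\lesssim(N\lambda)^{-\theta}.$$

**Proof.** Put $k=\lfloor1/\lambda\rfloor$. Enlarging $N$ by a factor of at most $2$, we may assume $N=mk$, where $m\asymp N\lambda$. By Lemma 4, the triangles with vertices $u_i^s$, $i\le N$, have diameter at most $3$. Distances between their points increase by at most $O(\lambda)$ under $k$ or fewer iterations.

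Let $P_i$ be the perimeter of the $i$th triangle, and put $\Delta_l=P_{lk}-P_{(l+1)k}+K\lambda$. For suitable $K$, we have $\Delta_l\ge\lambda$ and $\sum_{l<m}\Delta_l\lesssim1$. Moreover, no side decreases by more than $\Delta_l$ between the times $lk$ and $lk+i$, $0\le i\le k$.

For barycentric coordinates $\sigma$, write $u_i(\sigma)=\sum_s\sigma_su^s_i$. We claim that
$$\|T_\lambda^iu_{lk}(\sigma)-u_{lk+i}(\sigma)\|\lesssim\Delta_l^{1/r^2},\qquad0\le i\le k.\tag{8}$$
Put $t=1-\sigma_0$. The point $u_{lk}(\sigma)$ lies on the segment with endpoints $a^s=(1-t)u^0_{lk}+tu^s_{lk}$, $s=1,2$. By Lemma 1,
$$T^i_\lambda a^s=(1-t)u^0_{lk+i}+tu^s_{lk+i}+O(\Delta_l^{1/r}).$$
Hence $\|T^i_\lambda a^1-T^i_\lambda a^2\|\ge\|a^1-a^2\|-O(\Delta_l^{1/r})$. A second application of Lemma 1 proves (8).

Fix $\sigma,\sigma'$, and put $F_l=\|u_{lk}(\sigma)-u_{lk}(\sigma')\|^p$ and $\gamma=\beta/r^2$. Sum (7) along $k$ iterates of $u_{lk}(\sigma)$ and $u_{lk}(\sigma')$. By (8) and the Hölder continuity of $e$,
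$$\lambda\sum_{i=lk}^{(l+1)k-1}e(u_i(\sigma),u_i(\sigma'))\le F_l-F_{l+1}+O(\Delta_l^\gamma).$$
Since $\sum_{l<m}\Delta_l^\gamma\lesssim m^{1-\gamma}$, the average of $e(u_i(\sigma),u_i(\sigma'))$ over $i<N$ is $O(m^{-\gamma})$.

Let $\delta_i$ be the maximum of $e$ on the $i$th triangle. The pairs $(\sigma,\sigma')$ admit a $\rho$-net with $O(\rho^{-4})$ elements, so
$$\frac1N\sum_{i<N}\delta_i\lesssim\rho^{-4}m^{-\gamma}+\rho^\beta.$$
Take $\rho=m^{-\gamma/5}$. Lemma 3 and Jensen's inequality give the result with $\theta=\theta_1\beta\gamma/5$. $\square$

## 3. Main Results

**Theorem 1.** *For every $p\in(1,\infty)\setminus\{2\}$ there is $\varepsilon=\varepsilon(p)>0$ with the following property. Let $X=L^p(\mu)$ be real and $C\subset X$ closed and convex with nonempty interior. Let $A:C\to X$ be accretive and Lipschitz, and let $M$ be $m$-accretive with $\operatorname{dom}M\subset C$ and $\Omega:=(A+M)^{-1}0\ne\emptyset$. Assume that $\{\lambda_n\}\subset(0,\infty)$ satisfies*

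(i) $\sum\lambda_n^2=\infty$;

(ii) $\sum\lambda_n^{2+\varepsilon}<\infty$;

(iii) $|\lambda_{n+1}-\lambda_n|=o(\lambda_n^{5/2})$.

*Given $x_1\in C$, define $\{x_n\}$ by (3), and put*
$$w_{n+1}=\lambda_n^{-1}(x_n-x_{n+1})+Ax_{n+1}-Ax_n\in(A+M)x_{n+1}.$$
*Then*

(a) *$\{x_n\}$ converges weakly to a point of $\Omega$;*

(b) *$\|w_n\|\to0$ and $\sum\lambda_n^2\|w_{n+1}\|^{\max\{p,2\}}<\infty$;*

(c) *the convergence is strong if $J_1^M$ maps bounded sets to relatively compact sets.*

*The conditions hold for $\lambda_n=\lambda_1n^{-\alpha}$ with $1/(2+\varepsilon)<\alpha\le1/2$ and any $\lambda_1>0$. In particular, $\lambda_n=n^{-1/2}$ works for all such $p$, $A$ and $M$.*

**Proof.** Take $\varepsilon=\beta\theta/16$. Dividing $A$ and $M$ by a Lipschitz constant of $A$, and multiplying the steps by it, we reach the setting of Section 2. By (ii), $\lambda_n\to0$. All indices below exceed a threshold that depends only on $p$ and $\{\lambda_n\}$. Put $N_n=\lceil\lambda_n^{-9/8}\rceil$. By (iii) and induction,
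$$|\lambda_i-\lambda_n|\le\lambda_n^{11/8},\qquad n\le i\le n+2N_n.\tag{9}$$

An *orbit* is any sequence $\{x_i\}_{i\ge n}\subset C$ satisfying (3). Its *velocity* is $v_i=(x_i-x_{i+1})/\lambda_i$. Since $v_i-Ax_i\in Mx_{i+1}$, we have $x_{i+1}=J_\lambda(x_i-\lambda Ax_i+(\lambda-\lambda_i)v_i)$ for every $\lambda>0$. Thus
$$\|x_{i+1}-T_\lambda x_i\|\le|\lambda-\lambda_i|\,\|v_i\|.\tag{10}$$
By the accretivity of $M$ at $x_{i+1}$ and $x_{i+2}$, Lemma 4 applies with $\lambda=\lambda_i$, $x=x_i$, $y=x_{i+1}$ and $d'=\lambda_iv_{i+1}$. This gives
$$\|v_{i+1}\|^p+c\,\mathsf d(v_{i+1},v_i)^2\le(1+K\lambda_i^2)\|v_i\|^p.\tag{11}$$

*Step 1: cancellation on long intervals.* Let $\{x_i\}$ and $\{y_i\}$ be orbits, and put $d_i=x_i-y_i$ and $N=N_n$. Suppose that $d_n$ and both velocities at time $n$ have norm at most $R$. With sums over $n\le i<n+N$, we claim that
$$\|d_{n+N}\|^p+c\sum_i\mathsf d(d_{i+1},d_i)^2\le\|d_n\|^p+KR^p\sum_i\lambda_i^{2+\varepsilon}.\tag{12}$$

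By scaling, let $R=1$. Write $\lambda=\lambda_n$ and $b_i=Ax_i-Ay_i$. By (7) and (11), $d_i$ and both velocities have norm at most $2$ up to time $n+2N$. In this range the increments of $b_i$ and $d_i$ are $O(\lambda)$, and so is
$$g_i:=\langle b_{i+1}-b_i,j(d_{i+1})\rangle.$$
The accretivity of $M$ and then of $A$ gives
$$\langle d_i-d_{i+1},j(d_{i+1})\rangle\ge\lambda_i\langle b_i,j(d_{i+1})\rangle\ge-\lambda_ig_i.$$
By (5), $\|d_{i+1}\|^p+c\,\mathsf d(d_{i+1},d_i)^2\le\|d_i\|^p+p\lambda_ig_i$. It remains to bound $\sum_i\lambda_ig_i$.

Put $h=\lambda^{\theta/16}$ and $k=\lceil h/\lambda\rceil\le N$. By (9), (10) and Lemma 4, each of the sequences $x_i,y_i,x_{i+k},y_{i+k}$, $n\le i<n+N$, stays within $O(N\lambda^{11/8})=O(\lambda^{1/4})$ of the $T_\lambda$-iterates of its first term. Apply Lemma 5 to the triples $(x_n,x_{n+k},y_n)$ and $(y_n,y_{n+k},x_n)$. We obtain
$$\frac1N\sum_i|\langle b_{i+k}-b_i,j(d_i)\rangle|\lesssim\lambda^{\theta/8}+\lambda^{\beta/4}\lesssim h^2.$$
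On the other hand,
$$\langle b_{i+k}-b_i,j(d_i)\rangle=\sum_{l=0}^{k-1}g_{i+l}+O(h^{1+\beta}),\qquad\sum_ig_{i+l}=\sum_ig_i+O(h)\quad(0\le l<k).$$
Summing the first identity over $i$ and dividing by $k$ gives
$$\Big|\sum_ig_i\Big|\lesssim N\lambda h^\beta+h\lesssim N\lambda^{1+\varepsilon}.$$
By (9), $\sum_i\lambda_ig_i=\lambda\sum_ig_i+O(N\lambda^{19/8})=O(N\lambda^{2+\varepsilon})$. This proves (12).

*Step 2: velocities on short intervals.* We claim that there is $h_0=h_0(p)\in(0,1)$ such that, with $k=k_n:=\lfloor h_0/\lambda_n\rfloor$, every orbit satisfies
$$\|v_{n+k}\|^r\le(1-\lambda_n)\|v_n\|^r+K\lambda_n\|x_{n+k}-x_n\|^r.\tag{13}$$
Put $V=\|v_n\|$ and $t=\sum_{i=n}^{n+k-1}\lambda_i\ge h_0/2$. Summing (11) yields
$$\|v_{n+k}\|^p+c\sum_{i=n}^{n+k-1}\mathsf d(v_{i+1},v_i)^2\le(1+Kh_0\lambda_n)V^p.$$

Suppose that $\|x_n-x_{n+k}\|\le tV/2$. Since $x_n-x_{n+k}=\sum\lambda_iv_i$, some $i$ in this interval has $\|v_i-v_n\|\ge V/2$. As $\|v_i\|\le2V$, (6) gives $\mathsf d(v_i,v_n)^2\gtrsim V^p$. By the Cauchy–Schwarz inequality, the sum in the last display is at least $cV^p/k$. Therefore
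$$\|v_{n+k}\|^p\le\big(1+Kh_0\lambda_n-c\lambda_n/h_0\big)V^p\le(1-\lambda_n)V^p,$$
once $h_0$ is fixed small enough. This implies (13), because $r\ge p$.

Otherwise $V\le4h_0^{-1}\|x_n-x_{n+k}\|$, and (13) follows from $\|v_{n+k}\|^r\le(1+K\lambda_n)V^r$.

*Step 3: stability.* Fix $z\in\Omega$. Points of $\Omega$ are constant orbits. Call an orbit starting at time $n$ *$R$-admissible* if $\|x_n-z\|\le R$ and $\|v_n\|\le R$. Define
$$m_0=n_0=n,\qquad m_{l+1}=m_l+N_{m_l},\qquad n_{l+1}=n_l+k_{n_l},$$
$$\eta_n=\sum_{i\ge n}\lambda_i^{2+\varepsilon}+\sup_{i\ge n}\lambda_i^{7/8}\longrightarrow0.$$

Suppose that an $R$-admissible orbit satisfies $\|x_{m_s}-z\|\le2R$ for all $s\le l$. By (7), $\|x_i-z\|\le3R$ for $i\le m_{l+1}$. Induction with (13) gives $\|v_{n_s}\|\lesssim R$ whenever $n_s\le m_{l+1}$. Then (11) gives $\|v_i\|\lesssim R$ for all $i\le m_{l+1}$. These constants do not depend on $l$. Summing (12) with $y_i=z$, we get
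$$\|x_{m_{l+1}}-z\|^p\le R^p+KR^p\eta_n\le(2R)^p$$
for large $n$. By induction on $l$, $\|x_i-z\|+\|v_i\|\lesssim R$ for all $i\ge n$.

We may therefore sum (12) for any two $R$-admissible orbits, using (7) on the last incomplete interval. The result is
$$\|d_m\|^p+c\sum_{i=n}^{m-1}\mathsf d(d_{i+1},d_i)^2\le\|d_n\|^p+KR^p\eta_n,\qquad m\ge n.\tag{14}$$

From now on, $\{x_n\}$ is the sequence of the theorem, and constants may depend on it and on the zeros considered. It is admissible at a fixed large time for some $R$. Hence it is bounded and has bounded velocities, so all its tails are admissible with a common $R$. By (14), $\lim\|x_n-z\|$ exists for every $z\in\Omega$, and $\sum\mathsf d(x_{i+1}-z,x_i-z)^2<\infty$.

*Step 4: residuals.* By (6) and the Cauchy–Schwarz inequality,
$$\lambda_{n_l}\|x_{n_{l+1}}-x_{n_l}\|^r\lesssim\sum_{i=n_l}^{n_{l+1}-1}\mathsf d(x_{i+1}-z,x_i-z)^2.$$
Summing (13) now gives $\sum_l\lambda_{n_l}\|v_{n_l}\|^r<\infty$. By (9) and (11), $\sum_i\lambda_i^2\|v_i\|^r<\infty$. Also, (11) implies $\|v_{i+1}\|^r\le\|v_i\|^r+K\lambda_i^2\|v_i\|^r$. Thus $\|v_i\|$ converges, and its limit is $0$ by (i). Since $\|w_{i+1}\|\le(1+\lambda_i)\|v_i\|$, (b) follows.

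For $u\in X$, the mapping $x\mapsto J_{1/2}(u-\frac12Ax)$ is a contraction of $C$. Hence the nonexpansive mapping $G=(I+\frac12(A+M))^{-1}$ is defined on $X$. Its fixed point set is $\Omega$, and $\|x_n-Gx_n\|\le\frac12\|w_n\|\to0$. By Proposition 2, all weak cluster points of $\{x_n\}$ lie in $\Omega$.

*Step 5: weak convergence.* We adapt an argument of Reich [19]. Let $z,z'\in\Omega$, $t\in(0,1)$ and $a_n=(1-t)z+tx_n$. We show that $\|a_n-z'\|$ converges.

Fix $\rho\in(0,1)$, and start an orbit $\{y_m\}_{m\ge n}$ at $y_n=J_\rho a_n\in C$. Since $(a_n-y_n)/\rho\in My_n$, its initial velocity has norm at most $\|Ay_n\|+\|a_n-y_n\|/\rho$. This is bounded in $n$, so (14) applies with $R$ independent of $n$.

The vectors $w_n-Ax_n\in Mx_n$ are bounded and $-Az\in Mz$. Thus $J_\rho$ moves $x_n$ and $z$ by $O(\rho)$. Put $\ell=\|x_n-z\|$. The nonexpansivity of $J_\rho$, (14) and the convergence of $\|x_m-z\|$ give, for all $m\ge n$,
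$$\|y_m-z\|\le t\ell+\Delta,\qquad\|y_m-x_m\|\le(1-t)\ell+\Delta,\qquad\|x_m-z\|\ge\ell-\Delta,$$
where $\Delta=O(\rho)+o(1)$ as $n\to\infty$. By Lemma 1, $\|y_m-a_m\|=O(\Delta^{1/r})$ for $m\ge n$. Applying (14) to $\{y_m\}$ and $z'$, we obtain
$$\|a_m-z'\|\le\|a_n-z'\|+O(\rho^{1/r})+o(1),\qquad m\ge n.$$
Since $\rho$ is arbitrary, $\limsup\|a_m-z'\|\le\liminf\|a_n-z'\|$, as required.

Uniformly in $n$,
$$\|a_n-z'\|^p=\|z-z'\|^p+pt\langle x_n-z,j(z-z')\rangle+O(t^{1+\beta}).$$
Letting $t\to0$ shows that $\langle x_n,j(z-z')\rangle$ converges. If $z$ and $z'$ are weak cluster points, this forces $\|z-z'\|^p=0$. This proves (a).

Finally, $x_n=J_1(x_n+w_n-Ax_n)$ holds for the original operators as well, and the arguments of $J_1$ are bounded. This proves (c). $\square$

**Corollary 1.** *Let $X$, $C$ and $\{\lambda_n\}$ be as in Theorem 1. Let $A_1,A_2:C\to X$ be Lipschitz, and let $M_1,M_2$ be $m$-accretive with domains in $C$. Suppose that (1) has a solution and that*
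$$\mathbf A(u,v)=(\varsigma_1A_1v+u-v,\ \varsigma_2A_2u+v-u)$$
*is accretive for the norm $(\|u\|^p+\|v\|^p)^{1/p}$. Then, for all $u_1,v_1\in C$, the sequence*
$$
\begin{cases}
u_{n+1}=J^{M_1}_{\lambda_n\varsigma_1}\big((1-\lambda_n)u_n+\lambda_n(v_n-\varsigma_1A_1v_n)\big),\\
v_{n+1}=J^{M_2}_{\lambda_n\varsigma_2}\big((1-\lambda_n)v_n+\lambda_n(u_n-\varsigma_2A_2u_n)\big)
\end{cases}
$$
*converges weakly to a solution of (1). It converges strongly if $J^{M_1}_{\varsigma_1}$ and $J^{M_2}_{\varsigma_2}$ are compact.*

**Proof.** The product is again a real $L^p$ space. Apply Theorem 1 to $\mathbf A$ and $\varsigma_1M_1\times\varsigma_2M_2$. $\square$

The operator $\mathbf A$ is accretive, in particular, when both $I-\varsigma_iA_i$ are nonexpansive, as in [1].

**Corollary 2.** *In Theorem 1, let $A$ be $L$-Lipschitz and $1/\varsigma_1+1/\varsigma_2>L$. Then the solutions of (1) with $A_i=A$ and $M_i=M$ are exactly the pairs $(z,z)$, $z\in\Omega$, and $(x_n,x_n)$ converges weakly to one of them.*

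**Proof.** For a solution $(u,v)$, the accretivity of $M$ gives $0\le(L-1/\varsigma_1-1/\varsigma_2)\|u-v\|^p$. Hence $u=v$. $\square$

For $M=0$, the classical step conditions also suffice. Thus the example of [8] has no analogue on convex sets with interior when $p\neq2$.

**Theorem 2.** *Let $X$ and $C$ be as in Theorem 1, and let $T:C\to C$ be a Lipschitz pseudocontraction with a fixed point. Let $\lambda_n\in(0,1]$, $\sum\lambda_n=\infty$ and $\sum\lambda_n^2<\infty$. Then, for every $x_1\in C$, the sequence $x_{n+1}=(1-\lambda_n)x_n+\lambda_nTx_n$ converges weakly to a fixed point of $T$, and $\|x_n-Tx_n\|\to0$.*

**Proof.** Let $L\ge1$ be a Lipschitz constant of $I-T$. Take $A=(I-T)/L$ and $M=0$, and replace $\lambda_n$ by $L\lambda_n$. Section 2 applies. The flow $S(t)$ of $u'=-Au$ leaves $C$ invariant and is nonexpansive. Hence $\|AS(t)x\|$ is nonincreasing, and $\|S(\lambda)x-T_\lambda x\|\le\lambda^2\|Ax\|$.

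Let $Az=0$, $\|x-z\|\le1$, $u(t)=S(t)x$, $\tau\ge1$ and $h=\tau^{-\theta/p}$. Apply Lemma 5 to $(x,z,u(h))$ with $N=\lceil\tau/\lambda\rceil$, and let $\lambda\to0$. This gives
$$\frac1\tau\int_0^\tau|\langle Au(t),j(u(t+h)-u(t))\rangle|\,dt\lesssim h^p.$$
Since $u(t+h)-u(t)=-h(Au(t)+O(h))$, we get $\|Au(\tau)\|^p\lesssim h^\beta$. By scaling,
$$\|AS(\tau)x\|\lesssim\tau^{-\beta\theta/p^2}\|x-z\|,\qquad x\in C,\ \tau\ge1.\tag{15}$$

By Lemma 4, for large $n$ the mappings $T_{\lambda_m}\cdots T_{\lambda_n}$ have Lipschitz constants at most $\exp(K\sum_{i\ge n}\lambda_i^2)\to1$. So $\|x_n-z\|$ converges for every fixed point $z$, and
$$\|x_m-S(\lambda_n+\dots+\lambda_{m-1})x_n\|\le\sup_i\|Ax_i\|\sum_{i\ge n}\lambda_i^2.$$
Together with (15), this gives $Ax_m\to0$.

The nonexpansive mapping $G=(I+\frac12A)^{-1}$ is defined on $C$, because $x\mapsto(2Lu+Tx)/(2L+1)$ is a contraction of $C$ for each $u\in C$. It satisfies $\|x-Gx\|\le\frac12\|Ax\|$. By Proposition 2, all weak cluster points are fixed points of $T$. Step 5 above, with $y_n=a_n$ and the Lipschitz bound in place of (14), completes the proof. $\square$

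The last theorem shows that $p\ne2$ is necessary and that the steps must be restricted from both sides.

**Theorem 3.** *In each of the following cases there are a bounded linear accretive $A$ and a linear $m$-accretive $M$ for which some sequence (3) does not converge weakly to a solution of (2):*

(a) *$X$ is a Hilbert space of dimension at least $2$, and the steps are arbitrary;*

(b) *$X=L^p(\mathbb R/2\pi\mathbb Z)$ and $\sum\lambda_n^2<\infty$;*

(c) *$X=\ell^p(\mathbb Z)$, $p\ne2$, and $\lambda_n=\lambda_1n^{-\alpha}$ with $0\le\alpha<\alpha_0$, where $\alpha_0=\alpha_0(p)>0$.*

**Proof.** (a) Let $M=0$, and let $A$ be the orthogonal projection onto a plane followed by a quarter turn. An orbit starting in the plane stays there and has nondecreasing norm. The only zero of $A$ in the plane is $0$.

(b) Let $A=0$ and $M=d/dt$. The plane spanned by $\cos t$ and $\sin t$ is Euclidean, is invariant under $J_\lambda$, and meets $M^{-1}0$ only at $0$. On it, $J_\lambda$ multiplies norms by $(1+\lambda^2)^{-1/2}$. The product of these factors is positive.

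(c) Let $M=0$, $(Uu)_i=u_{i+1}$ and $D_l=4^{-l}(2I-U^{2^l}-U^{-2^l})$ for $l\ge0$. With $\kappa=4(p-1)/p^2$ we have $\varphi'=\kappa(\psi')^2$. Hence
$$\mathcal E(s,t):=(s-t)(\varphi(s)-\varphi(t))-\kappa(\psi(s)-\psi(t))^2=\frac\kappa2\int_t^s\!\!\int_t^s(\psi'(a)-\psi'(b))^2\,da\,db.$$
Since $p\ne2$, this is positive for $s\ne t$ and vanishes to exactly fourth order at $s=t\ne0$. By homogeneity, $\mathcal E(s,t)\asymp\mathcal H(\psi(s),\psi(t))$, where $\mathcal H(a,b)=(a-b)^4/(a^2+b^2)$ and $\mathcal H(0,0)=0$.

For $u\in X$ and $w_i=\psi(u_i)$, it follows that $\langle D_lu,j(u)\rangle=\kappa W_l+E_l$, where
$$W_l=4^{-l}\sum_i(w_{i+2^l}-w_i)^2,\qquad E_l=4^{-l}\sum_i\mathcal E(u_i,u_{i+2^l})\asymp H_l:=4^{-l}\sum_i\mathcal H(w_i,w_{i+2^l}).$$
Moreover, $Z_l:=W_l-W_{l+1}=4^{-l-1}\sum_i(w_{i+2^l}-2w_i+w_{i-2^l})^2$.

The inequality
$$2\mathcal H(m-s,m)+2\mathcal H(m,m+s)\le\tfrac45\mathcal H(m-s,m+s)$$
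reduces to $22m^4-15m^2s^2+3s^4\ge0$, which is true. Since $\sqrt{\mathcal H}$ is Lipschitz, for all real $a,b,a'$ we obtain
$$2\mathcal H(a,b)+2\mathcal H(b,a')\le\tfrac9{10}\mathcal H(a,a')+K(a-2b+a')^2.$$
Thus $H_l\le\frac9{10}H_{l+1}+KZ_l$, and so $\sum q^lE_l\lesssim\sum q^lZ_l$ uniformly for $q\in[0.95,1)$. Fix $q=2^{-\sigma}$ close enough to $1$. Then $B=\sum_{l\ge0}q^l(D_l-D_{l+1})$ satisfies
$$\langle Bu,j(u)\rangle=\kappa\sum_{l\ge0}q^lZ_l+E_0-(1-q)\sum_{l\ge1}q^{l-1}E_l\ge\frac\kappa2Z_0+E_0.$$

Next put $Q=8(U-U^{-1})-(U^2-U^{-2})$ and
$$\mathcal G(s,t)=t\varphi(s)-s\varphi(t)-\tfrac{2-p}p(|t|^p-|s|^p).$$
Then $\langle Qu,j(u)\rangle=\sum_i\Gamma(u_{i-1},u_i,u_{i+1})$, where $\Gamma(s,t,s')=4\mathcal G(s,t)+4\mathcal G(t,s')-\mathcal G(s,s')$. Near $(1,1)$, $\mathcal G(s,t)$ is $(t-s)^3$ times a smooth function. Since $4a^3+4b^3-(a+b)^3=3(a+b)(a-b)^2$, for small $a,b$ we have
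$$|\Gamma(1-a,1,1+b)|\lesssim(a-b)^2+a^4+b^4.$$
Consequently
$$|\Gamma(s,t,s')|\lesssim\mathcal E(s,t)+\mathcal E(t,s')+(\psi(s)-2\psi(t)+\psi(s'))^2$$
near $\pm(1,1,1)$. The right side vanishes only on the diagonal, so the estimate holds everywhere by homogeneity and compactness. Hence $|\langle Qu,j(u)\rangle|\lesssim E_0+Z_0$, and $A=KB+Q$ is accretive for large $K$.

The convolution operators $B$ and $Q$ have symbols
$$\widehat B(t)=\sum_{l\ge0}q^l4^{1-l}\sin^4(2^{l-1}t)=O(|t|^{2+\sigma}),\qquad\widehat Q(t)=\mathrm i(16\sin t-2\sin2t).$$
Take $t=c\lambda_n^{1/\sigma}$, with $c$ small depending on $p$ and $\lambda_1$. Then $|1-\lambda_k\widehat A(t)|^2\ge1+\lambda_k^2t^2$ for all $k\le n$. Therefore
$$\Big\|\prod_{k\le n}(I-\lambda_kA)\Big\|^2\gtrsim c^2n\lambda_n^{2+2/\sigma}.$$
This tends to infinity if $\alpha<\alpha_0:=\sigma/(2\sigma+2)$. By the uniform boundedness principle, some orbit is unbounded. $\square$

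The interior assumption cannot be omitted from Theorem 2. To see this, take $C$ to be the plane in (b) and $I-T$ to be a quarter turn of it.

## 4. Conclusions

In real $L^p$, $1<p<\infty$, $p\ne2$, the forward–backward algorithm with steps $n^{-1/2}$ converges weakly for every solvable inclusion (2) covered by Theorem 1. This includes every everywhere defined Lipschitz accretive $A$ and every $m$-accretive $M$. The algorithm uses one evaluation of $A$ and one resolvent per step, and it requires no knowledge of the Lipschitz constant. Within this range of exponents, the failure caused by rotations is peculiar to $p=2$.

Strong convergence is obtained here only under compactness, and our value of $\varepsilon(p)$ is small. Theorems 1 and 3 show that the set of exponents $\alpha\ge0$ for which the steps $n^{-\alpha}$ always succeed contains $(1/(2+\varepsilon),1/2]$ and is contained in $[\alpha_0,1/2]$. What is its infimum?
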